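\documentclass[technote,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tm}{t_{\rm mix}}
\newcommand{\thit}{t_{\rm hit}}
\newcommand{\ta}{t_{\rm ave}}

\begin{document}
\title{The Systematic Scan Gibbs Sampler Mixes in Its Hitting Time, up to the Degree of Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Gibbs sampler on a general state space, with any number of components, in which each update commutes with all but at most $\Delta-1$ of the others. For a fixed order of updates, we show that the mixing time lies between constant multiples of $\thit$ and $\Delta\thit$, where $\thit$ is the worst expected hitting time of a set of probability at least one half. Moreover, from any start, the iterate after $n\geq 2m$ sweeps is as close to the target in relative entropy as the output of any stopping rule that uses at most $m$ sweeps, up to $O(\Delta m/n)$. When the order changes from sweep to sweep, the mixing time bound holds with time averages in place of hitting times, and the squared Hellinger distance between two iterates is at most $8\Delta$ times the relative entropy lost between them. The linear dependence on $\Delta$ in the mixing time and Hellinger bounds is optimal.
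\end{abstract}

\section{Background}
The data augmentation (DA) algorithm \cite{TW} samples from a distribution $\pi$ by redrawing each of two components in turn. Write
$$V(p,q)=\int|p-q|,\qquad H^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad D(p|q)=\int p\log(p/q)$$
for the total variation distance, the squared Hellinger distance and the relative entropy, and recall that $V\leq 2H$. Yu \cite{Yu} proved that DA converges by showing that, after the first step, an iterate $p$ and any later iterate $p'$ satisfy
\begin{equation}
\label{yu}
D(p|p')\leq D(p|\pi)-D(p'|\pi).
\end{equation}
Thus the iterates cannot move without losing relative entropy. Yu points out that the proof of (\ref{yu}) is specific to two components, and leaves the rate of convergence open.

These two issues are related. A Markov chain may visit every large set quickly and still converge slowly, because its distribution circulates without spreading; a rotation of a cycle is the extreme case. An inequality such as (\ref{yu}) limits circulation, so it suggests that hitting times should determine the rate.

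For lazy {\it reversible} chains this is known. Aldous \cite{Al} related mixing times to stopping rules, and Peres and Sousi \cite{PS} and Oliveira \cite{Ol} related them to hitting times of large sets. Sets of probability exactly one half are treated in \cite{GKOP}, general state spaces in \cite{ADS}, and relative entropy in \cite{HP}. Without reversibility, hitting times control only time averages \cite{ALW,PS}.

The Gibbs sampler as it is usually run, with a deterministic order of updates, is not reversible. It is commonly studied by comparison with the random scan \cite{CLM,GM}, through its lazy version \cite{He,GDK}, or under a functional inequality for $\pi$ \cite{BR}. In this note we characterize the mixing time of the deterministic sampler itself, with no assumption on $\pi$, up to a factor that depends only on how many updates interact with a given one. We also find the form that (\ref{yu}) takes for many components.

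\section{Main Results}
Let $\pi$ be a probability measure on a measurable space $\mathcal X$. An {\it update} is a Markov kernel $K$ that is reversible with respect to $\pi$ and satisfies $0\leq K\leq I$ as an operator on $L_2(\pi)$. A conditional draw of one component given the rest is an update, being an orthogonal projection. So are a DA step $X\to Y\to X$ and a lazy Metropolis step. Fix updates $K_1,\ldots,K_k$ and put
$$\Delta=1+\max_i\#\{j:\ K_iK_j\neq K_jK_i\ {\rm on}\ L_2(\pi)\}.$$
Always $\Delta\leq k$. For the Gibbs sampler of a Markov random field on a graph of maximum degree $d$, we have $\Delta\leq d+1$, whatever the number of sites.

A {\it sweep} applies each update once, in some order. A {\it scan} is a deterministic sequence of sweeps, and it is {\it systematic} if they all use the same order. Let $X^{(t)}$ be the state after $t$ sweeps, $p^{(t)}$ its distribution, and $P_{s,t}$ the kernel from time $s$ to time $t$. The initial distribution need not have a density.

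Define $\tm$ as the least $n\geq1$ such that $V(P_{s,s+n}(x,\cdot),\pi)\leq 1/2$ for all $s$ and $x$. Define $\ta$ in the same way with $n^{-1}\sum_{j=1}^nP_{s,s+j}$ in place of $P_{s,s+n}$. For a systematic scan let $\tau_A=\min\{t\geq1:X^{(t)}\in A\}$ and
$$h(p)=\sup_{\pi(A)\geq1/2}\E_p\tau_A,\qquad \thit=\sup_p h(p),$$
where the subscript $p$ is the initial distribution. All these quantities may be infinite. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{theorem}
\label{hit}
For a systematic scan,
$$\thit/4\leq\tm\leq1025\,\Delta\,\thit.$$
Whether or not $\thit$ is finite, every initial distribution satisfies
\begin{equation}
\label{start}
V^2\left(p^{(n)},\pi\right)\leq\frac{128\,\Delta}{n}\left(h(p^{(0)})+h(\pi)\right),\qquad n\geq1.
\end{equation}
\end{theorem}

A kernel $Q$ contracts relative entropy at least by Dobrushin's coefficient $\frac12\sup_{x,y}V(Q(x,\cdot),Q(y,\cdot))$; see \cite{DLM}. Hence $D(p^{(t)}|\pi)$ is at least halved every $1025\,\Delta\,\thit$ sweeps.

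Theorem \ref{hit} follows from part (a) of the next result, which applies to each initial distribution separately. Part (b) expresses the relative entropy at a given time through exit probabilities, up to logarithmic terms.

\begin{theorem}
\label{stop}
Consider a systematic scan with any initial distribution.

(a) Let $\tau\leq m$ be a stopping time, possibly randomized, and let $q$ be the distribution of $X^{(\tau)}$. For $n\geq m$ put $\epsilon=8\Delta m/(n-m+1)$. Then
\begin{align}
\label{stopD}
D\left(p^{(n)}|\pi\right)&\leq D(q|\pi)+\log\min\{1+2\epsilon,\ 36\Delta^2\},\\
\label{stopV}
V\left(p^{(n)},\pi\right)&\leq V(q,\pi)+\epsilon.
\end{align}

(b) Let $D_n=D(p^{(n)}|\pi)$ and $J_n=\int_0^\infty e_n(r)\,{\rm d}r$, where
$$e_n(r)=\sup_{\pi(A)\leq e^{-r}}\Pr\left(X^{(0)},\ldots,X^{(n)}\in A\right).$$
Then
$$D_n\leq J_n+4\log(1+J_n)+2\log(6\Delta)+3,\qquad J_n\leq D_n+2\log(2+D_n)+3.$$
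\end{theorem}

For the rotation of a cycle of length $n+1$, started from a point, $J_n=0$ while $D_n=\log(n+1)$. So (b) has no counterpart for general chains.

When the order varies, the chain is neither reversible nor homogeneous in time. We still have the following.

\begin{theorem}
\label{any}
Consider any scan.

(a) If $s\leq t$ and $D(p^{(s)}|\pi)<\infty$, then
\begin{equation}
\label{diss}
H^2\left(p^{(s)},p^{(t)}\right)\leq8\Delta\left(D(p^{(s)}|\pi)-D(p^{(t)}|\pi)\right).
\end{equation}

(b) $\ta/16\leq\tm\leq C\Delta\,\ta$.
\end{theorem}

The factor $\Delta$ in Theorems \ref{hit} and \ref{any} cannot be replaced by one of smaller order.

\begin{theorem}
\label{sharp}
For every sufficiently large $k$ there is a strictly positive distribution on a product of $k$ finite sets whose systematic scan Gibbs sampler satisfies
$$\tm\geq ck\max\{\thit,\ta\}.$$
For the same sampler there are $p^{(0)}$ and $s<t$ with $H^2(p^{(s)},p^{(t)})\geq c$ and $D(p^{(s)}|\pi)-D(p^{(t)}|\pi)\leq C/k$.
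\end{theorem}

Sections III--V contain the proofs. All the upper bounds rest on Lemma \ref{key}, which compares the displacement caused by a sweep with the loss of norm during that sweep.

\section{Proofs of Theorems \ref{hit} and \ref{stop}}
Norms and inner products are those of real $L_2(\pi)$, and $p(g)$ means $\int g\,{\rm d}p$. As an operator, a sweep $S$ is a product of $K_1,\ldots,K_k$ in some order. Put
$$d_S(f)^2=\|f\|^2-\|Sf\|^2.$$
The first step of the next proof adapts the argument of Anshu, Arad and Vidick \cite{AAV} for the detectability lemma of quantum information theory.

\begin{lemma}
\label{key}
For any sweeps $S,T$ and any $f,g\in L_2(\pi)$,
\begin{align}
\label{k1}
|\langle f-Sf,Tg\rangle|&\leq\Delta\,d_S(f)\,d_T(g),\\
\label{k2}
|\langle f-Sf,g\rangle|&\leq(3\Delta+1)\,d_S(f)\,d_T(g).
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $f_i$ be the function to which $K_i$ is applied in the computation of $Sf$, and let $a_i^2=\|f_i\|^2-\|K_if_i\|^2$. Define $g_i$ and $b_i$ likewise from $Tg$. Then $\sum a_i^2=d_S(f)^2$ and $\sum b_i^2=d_T(g)^2$. Put $N_i=(I-K_i)^{1/2}$. Since $(I-K_i)^2\leq I-K_i\leq I-K_i^2$,
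$$\|N_if_i\|\leq a_i,\qquad\|g_i-K_ig_i\|\leq\|N_ig_i\|\leq b_i.$$

Follow the seminorm $\|N_i\,\cdot\|$ as the remaining factors of $T$ turn $g_i$ into $Tg$. A factor that commutes with $K_i$ does not increase it. Any other factor $K_j$ increases it by at most $\|g_j-K_jg_j\|\leq b_j$. Thus $\|N_iTg\|$ is at most $b_i$ plus the sum of $b_j$ over those $j$ for which $K_j$ does not commute with $K_i$. By Cauchy--Schwarz,
$$\sum_i\|N_iTg\|^2\leq\Delta^2d_T(g)^2.$$
As $f-Sf=\sum_iN_i^2f_i$, we have $|\langle f-Sf,Tg\rangle|\leq\sum_ia_i\|N_iTg\|$, and (\ref{k1}) follows.

In particular,
$$\|f-Sf\|^2=d_S(f)^2-2\langle f-Sf,Sf\rangle\leq(2\Delta+1)d_S(f)^2,$$
and similarly for $g-Tg$. Writing $g=Tg+(g-Tg)$ gives (\ref{k2}).
\end{IEEEproof}

For the rest of this section the scan is systematic, with sweep kernel $P$. For products of projections and of conditional expectations, respectively, estimates of the following two kinds are known with constants that depend on the number of factors \cite{BS,DD}. We need constants that are linear in $\Delta$. The passage to the maximal function is Stein's \cite{St}.

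\begin{lemma}
\label{ritt}
If $g\in L_2(\pi)$ and $u_j=P^jg$, then
$$\|u_j-u_{j+1}\|\leq\frac{8\Delta\|g\|}{j+1},\qquad\Big\|\sup_{j\geq0}|u_j|\Big\|\leq6\Delta\|g\|.$$
\end{lemma}
\begin{IEEEproof}
Let $v_j=u_j-u_{j+1}$ and $\Sigma_N=\sum_{j<N}(j+1)\|v_j\|^2$. By (\ref{k2}),
$$\|v_j\|^2=\langle u_j-Pu_j,v_j\rangle\leq4\Delta\,d_P(u_j)\,d_P(v_j).$$
We have $\sum_jd_P(u_j)^2\leq\|g\|^2$. Since $v_{j+1}=Pv_j$, summation by parts gives
$$\sum_{j<N}(j+1)^2d_P(v_j)^2\leq\sum_{j<N}(2j+1)\|v_j\|^2\leq2\Sigma_N.$$
Hence $\Sigma_N\leq4\Delta\|g\|\sqrt{2\Sigma_N}$, that is, $\Sigma_N\leq32\Delta^2\|g\|^2$. Because $\|v_j\|$ is nonincreasing, $(j+1)^2\|v_j\|^2/2\leq\Sigma_{j+1}$, which proves the first claim.

For the second, we have pointwise
$$\Big|u_n-\frac1{n+1}\sum_{j\leq n}u_j\Big|=\frac1{n+1}\Big|\sum_{j<n}(j+1)v_j\Big|\leq\Big(\frac12\sum_{j\geq0}(j+1)v_j^2\Big)^{1/2}.$$
The right side has norm at most $4\Delta\|g\|$. By the dominated ergodic theorem for a Markov kernel that preserves $\pi$ (see \cite{Kr}), the function $\sup_n|(n+1)^{-1}\sum_{j\leq n}u_j|$ has norm at most $2\|g\|$.
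\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{stop}]
(a) We use the Donsker--Varadhan formula
$$D(p|\pi)=\sup_\phi\{p(\phi)-\log\pi(e^\phi)\},$$
where $\phi$ ranges over bounded measurable functions. Given $\phi$, let $g=e^{\phi/2}$, $u_j=P^jg$ and $F=\max_{n-m\leq j\leq n}u_j^2$. Jensen's inequality, the Markov property at $\tau$, and the same formula applied to $q$ yield
$$p^{(n)}(\phi)\leq\E\log u_{n-\tau}^2(X^{(\tau)})\leq q(\log F)\leq D(q|\pi)+\log\pi(F).$$
By Lemma \ref{ritt}, $\pi(F)\leq36\Delta^2\|g\|^2$, and also
$$\pi(F)\leq\|u_n\|^2+\sum_{j=n-m}^{n-1}\|u_j-u_{j+1}\|\,\|u_j+u_{j+1}\|\leq(1+2\epsilon)\|g\|^2.$$
Since $\|g\|^2=\pi(e^\phi)$, taking the supremum over $\phi$ proves (\ref{stopD}).

For (\ref{stopV}), take instead any $g$ with $|g|\leq1$, and let $G=\max_{n-m\leq j\leq n}P^jg$. Then
$$p^{(n)}(g)\leq q(G)\leq\pi(G)+V(q,\pi),$$
and Lemma \ref{ritt} gives $\pi(G)\leq\pi(g)+\epsilon$.

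(b) We use the maximal function as in \cite{BHP,HP}. For a set $B$ and $\eta>0$ let $A=\{\sup_jP^j1_B>\eta\}$. Lemma \ref{ritt} and the Markov property at the first exit from $A$ give
\begin{equation}
\label{exit}
\pi(A)\leq\frac{36\Delta^2\pi(B)}{\eta^2},\qquad p^{(n)}(B)\leq\Pr\left(X^{(0)},\ldots,X^{(n)}\in A\right)+\eta.
\end{equation}
For the first inequality of (b) we may assume $J_n<\infty$. Then $e_n(r)\to0$, so (\ref{exit}) shows that $p^{(n)}$ has a density $f$ with respect to $\pi$. Let
$$\psi(r)=2\log(6\Delta)+r+4\log(1+r).$$
Apply (\ref{exit}) with $\eta=(1+r)^{-2}$ and $B=\{\log f>\psi(r)\}$. Since $\pi(B)\leq e^{-\psi(r)}$, we get $p^{(n)}(B)\leq e_n(r)+(1+r)^{-2}$. Therefore
$$D_n\leq\psi(0)+\int_0^\infty\left(e_n(r)+\frac1{(1+r)^2}\right)\left(1+\frac4{1+r}\right){\rm d}r.$$
As $0\leq e_n\leq1$, we have $\int_0^\infty e_n(r)(1+r)^{-1}{\rm d}r\leq\log(1+J_n)$, and the first inequality follows.

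For the second, assume $D_n<\infty$. Every set $A$ satisfies $p^{(n)}(A)\leq p^{(n)}(\log f>r)+e^r\pi(A)$, so
$$e_n(r+2\log(1+r))\leq p^{(n)}(\log f>r)+(1+r)^{-2}.$$
The same integration gives $J_n\leq L+2\log(1+L)+2$, where $L=\pi(f\log^+f)\leq D_n+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{hit}]
We may assume that $b=h(p^{(0)})+h(\pi)$ is finite. Let $\tau$ be uniform on $\{0,\ldots,m\}$ and independent of the chain, and let $q$ be the distribution of $X^{(\tau)}$. For $|g|\leq1$ the function $u=(m+1)^{-1}\sum_{j\leq m}P^jg$ satisfies $|Pu-u|\leq2/(m+1)$. By optional stopping,
$$\left|\E_pu(X^{(\tau_A)})-p(u)\right|\leq\frac{2\,\E_p\tau_A}{m+1}$$
whenever $\E_p\tau_A<\infty$. Let $a$ be a median of $u$ under $\pi$. Use this inequality first with $p=p^{(0)}$ and $A=\{u\leq a\}$, and then with $p=\pi$ and $A=\{u\geq a\}$. We obtain
$$q(g)-\pi(g)=p^{(0)}(u)-\pi(u)\leq\frac{2b}{m+1}.$$
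For $m\leq n/2$, (\ref{stopV}) now yields
$$V\left(p^{(n)},\pi\right)\leq\frac{2b}{m+1}+\frac{16\Delta m}n.$$
If $b\leq2\Delta n$, the choice $m=\lfloor\sqrt{bn/(8\Delta)}\rfloor$ is admissible and gives (\ref{start}). Otherwise (\ref{start}) is trivial.

Since $b\leq2\thit$ and $\thit\geq1$, it follows that $\tm\leq\lceil1024\Delta\thit\rceil\leq1025\Delta\thit$. Conversely, $P^{\tm}(x,A)\geq1/4$ for all $x$ when $\pi(A)\geq1/2$, so $\thit\leq4\tm$.
\end{IEEEproof}

\section{Proof of Theorem \ref{any}}
The scan is now arbitrary. Let $S_t$ be the adjoint of $P_{t-1,t}$, which is the same sweep in reverse order. Densities with respect to $\pi$ evolve by $f\mapsto S_tf$. The next lemma is a version of an inequality of Sakai \cite{Sa} for projections, with a constant that does not depend on the number of factors. The device of removing whichever end has the larger step is also taken from \cite{Sa}.

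\begin{lemma}
\label{sakai}
If $u_s\in L_2(\pi)$ and $u_j=S_ju_{j-1}$ for $j>s$, then for $t\geq s$
$$\|u_s-u_t\|^2\leq7\Delta\left(\|u_s\|^2-\|u_t\|^2\right).$$
\end{lemma}
\begin{IEEEproof}
Let $d_j=d_{S_j}(u_{j-1})$ and $W(s,t)=\|u_s-u_t\|^2$. For $s<t$, Lemma \ref{key} gives
\begin{align*}
W(s,t)-W(s+1,t)&=d_{s+1}^2-2\langle u_s-u_{s+1},u_t\rangle\leq d_{s+1}^2+2\Delta\,d_{s+1}d_t,\\
W(s,t)-W(s,t-1)&=-d_t^2+2\langle u_{t-1}-u_t,u_s\rangle\leq-d_t^2+(6\Delta+2)\,d_{s+1}d_t.
\end{align*}
If $d_t\leq d_{s+1}$, the first difference is at most $7\Delta d_{s+1}^2$. Otherwise the second is at most $7\Delta d_t^2$. Induction on $t-s$ shows that $W(s,t)\leq7\Delta\sum_{s<j\leq t}d_j^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{any}(a)]
Let $f$ be the density of $p^{(s)}$, let $g=\sqrt f$, and let $S=S_t\cdots S_{s+1}$. Then $p^{(t)}$ has density $Sf$. Put $\sigma=1-\|Sg\|^2$. Since $\sqrt{Sf}\geq Sg$, Lemma \ref{sakai} gives
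$$H^2\left(p^{(s)},p^{(t)}\right)\leq2-2\langle g,Sg\rangle=\|g-Sg\|^2+\sigma\leq8\Delta\sigma.$$
For a probability measure $\mu$ and $w\geq0$ with $\mu(w)=1$, Jensen's inequality yields
$$\mu(w\log w)\geq-2\log\mu(\sqrt w)\geq1-\mu(\sqrt w)^2.$$
Applying this, after scaling, to $\mu=S(x,\cdot)$ and $f$, we get
$$Sf-(Sg)^2\leq S(f\log f)-Sf\log Sf.$$
Integration against $\pi$ shows that $\sigma\leq D(p^{(s)}|\pi)-D(p^{(t)}|\pi)$.
\end{IEEEproof}

Part (b) takes more work, since the initial relative entropy may be infinite. Let $f_t$ be the density of the absolutely continuous part of $p^{(t)}$. We first show that mass of high density is confined, up to a small error, to one small set that does not depend on time.

\begin{lemma}
\label{confine}
For any $p^{(0)}$, $\Lambda>0$ and $0<\eta\leq1$, there is a set $U$ that carries the singular part of every $p^{(t)}$ and satisfies
$$\pi(U)\leq\frac{120\Delta}{\eta^2\Lambda},\qquad\sup_{t\geq0}\ p^{(t)}\left(\{f_t\geq\Lambda\}\setminus U\right)\leq320\eta.$$
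\end{lemma}
\begin{IEEEproof}
Let $w_t=\min(f_t,2\Lambda)$. Since $f_t\geq S_tf_{t-1}$, we have $w_t\geq S_tw_{t-1}$. Thus $\pi(w_t)$ is nondecreasing with values in $[0,1]$. Divide the time axis into at most $2/\eta$ intervals, on each of which $\pi(w_t)$ varies by at most $\eta$. On an interval that begins at $s$, put $g_t=S_t\cdots S_{s+1}w_s$. Then
$$0\leq g_t\leq w_t,\qquad\pi(w_t-g_t)\leq\eta.$$

On this interval $\|g_t\|^2$ is nonincreasing with values in $[0,2\Lambda]$. Subdivide the interval into at most $3\Delta/\eta$ pieces, on each of which $\|g_t\|^2$ varies by at most $\eta\Lambda/\Delta$. On a piece that begins at $a$, Lemma \ref{sakai} gives $\|g_t-g_a\|^2\leq7\eta\Lambda$.

Let $U(\Lambda,\eta)$ be the union of the sets $\{g_a>\Lambda/4\}$ over all pieces. Its $\pi$-measure is at most $24\Delta/(\eta^2\Lambda)$. Outside it, $f_t\geq\Lambda$ forces $w_t-g_t\geq\Lambda/4$ or $g_t-g_a\geq\Lambda/2$. These two events have $\pi$-measure at most $4\eta/\Lambda$ and $28\eta/\Lambda$. Hence, for every $t$, the integral of $f_t$ over $\{\Lambda\leq f_t<2\Lambda\}\setminus U(\Lambda,\eta)$ is at most $64\eta$.

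Take $U$ to be the union of the sets $U(2^i\Lambda,2^{-i/3}\eta)$, $i\geq0$, and of a $\pi$-null set that carries all the singular parts. Both claims follow from $\sum_i2^{-i/3}<5$.
\end{IEEEproof}

The second ingredient is an inequality of Nash type. To be spread out on average, a concentrated distribution has to move many times, and by Lemma \ref{sakai} each move has a cost.

\begin{lemma}
\label{nash}
Let $m=\ta<\infty$. Suppose $\pi(u_0)=0$, $\pi(|u_0|)\leq2$ and $0<y=\|u_0\|^2<\infty$. For any $s$, put $u_j=S_{s+j}u_{j-1}$, and define $\delta$ by $\|u_m\|^2=(1-\delta)y$. Then
$$\delta\geq c\min\{1,y/\Delta\}.$$
\end{lemma}
\begin{IEEEproof}
Let $Q=m^{-1}\sum_{j=1}^mP_{s,s+j}$ and $\Pi g=\pi(g)$. The operator $Q^3-\Pi=(Q-\Pi)^3$ has norm at most $1/8$ on $L_\infty(\pi)$ and at most $2$ on $L_1(\pi)$. By interpolation its norm on $L_2(\pi)$ is at most $1/2$. With Lemma \ref{sakai} this gives
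$$\sqrt y/2\leq\|u_0-Q^{*3}u_0\|\leq3\|u_0-Q^*u_0\|\leq3\sqrt{7\Delta\delta y},$$
so that $252\Delta\delta\geq1$.

We may assume $\delta\leq1/4$. Divide $\{1,\ldots,m\}$ into $N$ intervals, on each of which $\|u_j\|^2$ varies by at most $y/(700\Delta)$, with
$$N\leq1+700\Delta\delta\leq952\Delta\delta.$$
If $j$ lies in the interval that begins at $a$, then $\|u_j-u_a\|\leq\sqrt y/10$. Let $U$ be the union of the $N$ sets $\{|u_a|>8N\}$. Since $\pi(|u_a|)\leq2$, we have $\pi(U)\leq1/4$ and $\|u_a1_{U^c}\|^2\leq16N$.

Start the chain at time $s$ from the density $u_0^2/y$. By the definition of $\ta$, there is $j\in\{1,\ldots,m\}$ such that $X^{(s+j)}\notin U$ with probability at least $1/2$. In terms of the stationary chain, this says
$$\E_\pi\left[u_0(X^{(s)})^2\,1_{U^c}(X^{(s+j)})\right]\geq y/2.$$
For the stationary chain, $u_j(X^{(s+j)})$ is the conditional expectation of $u_0(X^{(s)})$ given $X^{(s+j)}$. The mean square of their difference is therefore $y-\|u_j\|^2\leq y/4$. By the triangle inequality,
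$$\sqrt{y/2}\leq\sqrt y/2+\|u_j1_{U^c}\|\leq\sqrt y/2+\sqrt y/10+4\sqrt N.$$
Hence $y\leq1600N\leq C\Delta\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{any}(b)]
Let $m=\ta<\infty$, and start from any point at any time, which we relabel as time $0$. Apply Lemma \ref{confine} with $\eta=1/3200$ and $\Lambda=1200\Delta/\eta^2$, so that $\pi(U)\leq1/10$. For some $t\leq m$ we have $p^{(t)}(U)\leq1/10+1/4$. Then $p^{(t)}$ gives mass more than $1/2$ to $\{f_t<\Lambda\}\setminus U$. Consequently $p^{(m)}\geq\mu/2$ for a probability measure $\mu$ with density at most $2\Lambda$.

Let $\mu_i$ be the image of $\mu$ under the next $im$ sweeps, and let $y_i=\|{\rm d}\mu_i/{\rm d}\pi-1\|^2$. Since $y_i\leq2\Lambda\leq C\Delta$, Lemma \ref{nash} gives
$$y_{i+1}\leq y_i(1-cy_i/\Delta).$$
Thus $1/y_i$ grows by at least $c/\Delta$ at each step, and $V(\mu_i,\pi)\leq\sqrt{y_i}\leq1/4$ for all $i\geq C\Delta$.

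After $C\Delta m$ sweeps, the distributions from any two starting points are therefore within $5/4$ of each other in $V$. In other words, Dobrushin's coefficient is at most $5/8$. Since $2(5/8)^3<1/2$, three such blocks suffice, and $\tm\leq C\Delta\ta$.

Conversely, the distance to $\pi$ is at most $1/4$ after $2\tm$ or more sweeps. Its average over $16\tm$ sweeps is then at most $1/2$.
\end{IEEEproof}

\section{Proof of Theorem \ref{sharp}}
We first build a sampler with overlapping blocks that performs a drifting walk on a cycle. We then realize it by updates of single components.

Let $a$ be uniform on $\mathbb Z_k$, and let $b$ be an independent Bernoulli variable with mean $1/k$. Let $\rho_0$ be the distribution of $(a+b,a+2b,\ldots,a+kb)$ on $\mathbb Z_k^k$. Let $\rho_\eta$ be the mixture of $\rho_0$ with the uniform distribution, the latter having weight $\eta$. Each coordinate is uniform under $\rho_\eta$. Let $R_\eta$ be the kernel on $\mathbb Z_k^k$ that, for $l=1,\ldots,k$ in turn, keeps $z_l$ and redraws all the other coordinates from $\rho_\eta(\cdot\,|z_l)$. Then $R_\eta\to R_0$ as $\eta\to0$.

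Under $R_0$ each step draws a fresh $b$, and the value kept at the next step exceeds the current one by $b$. This is also true from $l=k$ to $l=1$, because $kb=0$ in $\mathbb Z_k$. After $n$ sweeps from any $z$, the state is therefore given by a fresh $b$ and
\begin{equation}
\label{walk}
a=z_1+{\rm Binomial}(nk-1,1/k)\pmod k.
\end{equation}

Now let $\mathcal X=\{1,\ldots,M\}^k$. Give each axis-parallel line in $\mathcal X$ an independent uniform label in $\mathbb Z_k$. Let $z_l(x)$ be the label of the line through $x$ in direction $l$, and for $\eta>0$ put $\pi(x)\propto\rho_\eta(z(x))$. Let $P$ be the sweep of the Gibbs sampler for $\pi$ in the order $1,\ldots,k$. For a distribution $\mu$ on $\mathbb Z_k^k$ define its lift by
$$\mathcal L\mu=\sum_\zeta\mu(\zeta)\,\pi(\cdot\,|\,z=\zeta).$$

\begin{lemma}
\label{lift}
Fix $k\geq2$, $\eta>0$ and $n\geq2$. As $M\to\infty$, in probability over the labels, the distribution of $z(x)$ under $\pi$ tends to $\rho_\eta$, and
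$$\max_xV\left(P^n(x,\cdot),\ \mathcal L R_\eta^n(z(x),\cdot)\right)\to0.$$
\end{lemma}
\begin{IEEEproof}
Along a line in direction $l$, the $M$ vectors $(z_j(x))_{j\neq l}$ are independent and uniform. By Hoeffding's inequality and a union bound, each possible vector has frequency $k^{-(k-1)}+o(1)$ on every line. Put $\omega=k^k\rho_\eta$, which is bounded above and away from zero. Then, uniformly,
$$\pi(x)=(1+o(1))\frac{\omega(z(x))}{M^k},\qquad K_l(x,y)=(1+o(1))\frac{\omega(z(y))}M$$
for $y$ on the line through $x$ in direction $l$. This proves the first claim. It also shows that, over a fixed number of sweeps, the labels $z(X^{(t)})$ follow $R_\eta$ up to an error $o(1)$ that is uniform in the starting point. By conditioning on $X^{(n-2)}$, it remains to treat $n=2$.

Fix $x$ and $x''$ that differ in every coordinate, and condition on the labels of the lines through these two points. An intermediate state $x'$ determines the whole path $y_0=x,\ldots,y_k=x',\ldots,y_{2k}=x''$ of two sweeps. Hence
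$$P^2(x,x'')=(1+o(1))M^{-k}Z,\qquad Z=M^{-k}\sum_{x'}\prod_{j=1}^{2k}\omega(z(y_j)).$$
For all but a fraction $O(1/M)$ of the $x'$, every coordinate of $x'$ differs from those of $x$ and $x''$. For such $x'$, only consecutive points of the path share a line. The sequence $(z(y_j))_j$ is then uniform among the $k^{2k(k-1)-k}$ sequences that have the given ends and keep the appropriate label at each step. A permitted step of $R_\eta$ to $\zeta$ has probability $k^{-(k-1)}\omega(\zeta)$, so
$$\E Z=k^kR_\eta^2(z(x),z(x''))+o(1).$$

If a line through $y_j$ contains neither $x$ nor $x''$, it determines at least one coordinate of $x'$. So each remaining label enters a fraction at most $2k/M$ of the terms of $Z$. These fractions sum to at most $2k^2$, and their squares sum to at most $4k^3/M$. By McDiarmid's bounded differences inequality, any fixed deviation of $Z$ from its mean has probability exponentially small in $M$. A union bound makes the approximation uniform in $(x,x'')$.

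Thus $P^2(x,x'')$ agrees with the lift up to a factor $1+o(1)$. The points $x''$ that share a coordinate with $x$ have mass $o(1)$ under the lift, and the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{sharp}]
We prove three estimates for $R_0$, each involving finitely many times $n\geq2$. By Lemma \ref{lift} they carry over to $P$, with arbitrarily small errors, if we take $\eta$ small, then $M$ large, and then suitable labels. For the third estimate, note that the densities with respect to $\pi$ will be at most $2$, so that relative entropies are approximated as well.

First, let $\lambda=1+(e^{2\pi i/k}-1)/k$. Then $|\lambda|^2\geq1-40/k^3$. By (\ref{walk}),
$$V(R_0^n(z,\cdot),\rho_0)\geq|\lambda|^{nk}\geq2^{-1/2}\qquad{\rm for}\ n\leq k^2/80.$$
Since the distance to $\pi$ is nonincreasing in time, $\tm\geq ck^2$.

Second, let $\varphi$ be the characteristic function of ${\rm Binomial}(k,1/k)$. This distribution has mean $1$, second moment at most $2$, and mass at least $1/e$ at $1$. Hence
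$$|1-\varphi(\theta)|\geq\max\{|\theta|-\theta^2,\ (1-\cos\theta)/e\}\geq c|\theta|,\qquad|\theta|\leq\pi.$$
The average of the distributions (\ref{walk}) over $n=2,\ldots,m$ therefore has $j$th Fourier coefficient at most $Ck/(m|j|)$ in modulus, for $0<|j|\leq k/2$. By Parseval's identity it is within $Ck/m$ of the uniform distribution in $V$. The term $n=1$ contributes $O(1/m)$, so $\ta\leq Ck$. From any start, a set of probability at least $1/2$ is visited within $\ta$ sweeps with probability at least $1/4$. Thus $\thit\leq4\ta\leq Ck$.

Third, start from the density $1+\frac12\cos(2\pi z_1/k)$ with respect to $\rho_\eta$, or from its lift. For $\eta=0$, the density after $n$ sweeps is
$$1+\tfrac12r_n\cos(2\pi a/k-\vartheta_n),\qquad r_ne^{i\vartheta_n}=\lambda^{nk-1}.$$
Take $s=2$ and $t=2+\lfloor k/2\rfloor$. Both $r_s$ and $r_t$ are $1-O(1/k)$, while the phases differ by half a turn up to $O(1/k)$. So $H^2\geq c$. Each of the two relative entropies is a Riemann sum within $O(1/k)$ of
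$$\int_0^1\left(1+\tfrac12\cos2\pi v\right)\log\left(1+\tfrac12\cos2\pi v\right){\rm d}v,$$
so their difference is $O(1/k)$.
\end{IEEEproof}

\section{Remarks}
Inequality (\ref{diss}) shows, as (\ref{yu}) does for DA, that iterates of finite relative entropy form a Cauchy sequence. With three components, however, $H^2$ cannot be replaced by $D$, whatever the constant. On $\{0,1\}^3$ give the points $001$, $000$, $100$, $010$ the weights $\eta$, $1$, $L$, $e^{L^2}$, and the other points weight zero. Start at $001$ and update in the order $1,2,3$. As $\eta\to0$, $p^{(1)}$ tends to the point mass at $000$, while the limit of $p^{(2)}$ has mass at most $e^{-L^2}$ at $000$ and at most $1/L$ at $010$. In the limit, $D(p^{(1)}|p^{(2)})\geq L^2$, whereas $D(p^{(1)}|\pi)-D(p^{(2)}|\pi)\leq L+\log(3L)$.

Theorem \ref{stop}(a) covers several common modifications of the sampler. A uniform $\tau$ gives the time average, and a binomial $\tau$ gives the lazy scan. Any bound for either, from any start, therefore transfers to the unmodified sampler at the cost of a factor of order $\Delta$ in time, for a fixed additional error. The case $k=1$ of Theorem \ref{hit} recovers the equivalence of mixing and hitting times for lazy reversible chains.

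The results on hitting times and stopping rules are proved only for a fixed order, because Lemma \ref{ritt} concerns the powers of one kernel. We do not know whether $\ta$ can be replaced by a hitting time in Theorem \ref{any}(b). No attempt has been made to optimize the numerical constants.

\end{document}
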